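# RampLin: The Price of Fairness in Noisy and Private Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that serves one person per round can have small average regret and still give its first users almost nothing. The $p$-mean regret with $p=-q<0$ penalizes this behavior. Under $\sigma$-sub-Gaussian noise, its minimax rate is known for independent arms. For linear bandits in dimension $d$, the best known upper bound is $\widetilde O(\sigma d^{1+q/2}/\sqrt T)$, which exceeds the known lower bounds by a power of $d$ for every $q>0$.

We show that with $N$ arms, $d^2\le N\le\exp(d^{1/4})$, the minimax rate is $\widetilde\Theta\big(\sigma\sqrt{(d^q+d^{1+q/2}\log N)/T}\big)$ for every $q$. For arbitrary compact arm sets, it is $\widetilde\Theta(\sigma d/\sqrt T)$ when $q\le1$ and $\widetilde\Theta(\sigma d^{q/2}/\sqrt T)$ when $q\ge3$. For $1<q<3$, we determine it within a factor $d^{1/8}$. The same rates hold under $\epsilon$-local differential privacy, with $\sigma=1/\epsilon$. One algorithm, RampLin, gives all the upper bounds.

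## 1 Introduction

Linear bandits model repeated decisions among actions that are described by features. In a trial of combination therapies, for example, a treatment is a vector of doses, and each patient's response carries information about many treatments. Every treatment may be beneficial on average, but the best one is unknown, and the first patients bear the cost of finding it.

**Average regret** ignores how this cost is divided. **Nash regret** (Barman et al., 2023) replaces the arithmetic mean of the patients' expected rewards by their geometric mean. The **$p$-mean regret** (Krishna et al., 2025) uses a general power mean, and gives more weight to the worst-off patients as $p$ decreases.

Sarkar et al. (2025a) showed how to control Nash regret when users add noise to their rewards for privacy. Their algorithm, DP-NCB, explores uniformly until an observed reward total crosses a threshold calibrated to the noise. This certifies the unknown scale $\mu$ of the best mean, after which every arm played is within a constant factor of optimal. In the local model, the wait is proportional to $1/(\mu\epsilon)^2$, up to logarithms. The argument reduces fairness to two quantities: the length of the wait, and the fraction of $\mu$ that users receive during it.

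Sarkar et al. (2026a) applied this plan to sub-Gaussian linear bandits. Their wait lasts about $\sigma^2d^2/\mu^2$ rounds at a fraction $1/d$, which gives regret $\widetilde O(\sigma d^{1+q/2}/\sqrt T)$ for $p=-q<0$. For $d$ independent arms, Sarkar et al. (2026b) then found the tight rate $\widetilde\Theta(\sigma\sqrt{d^{\max(1,q)}/T})$. The rate for linear bandits remained undetermined for every $q>0$.

We keep the threshold rule and ask how quickly the fraction can be raised during the wait. The answer depends on the geometry of the arms and differs from the answer for independent arms.

**Our Contributions**

- For $N$ arms, we prove the upper bound $\widetilde O\big(\sigma\sqrt{(d^q+d^{1+q/2}\log N)/T}\big)$. We prove a matching lower bound, including the factor $\log N$, for all $q$ and $d^2\le N\le\exp(d^{1/4})$.
- For compact arm sets, we improve the known upper bound by a power of $d$ for every $q>0$. The new bound is tight for $q\le1$ and for $q\ge3$. In the latter range, the improvement is a full factor of $d$.
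- For compact arm sets and $1<q<3$, our bounds do not match. They differ by at most $d^{1/8}$. They rule out the rate $\sigma\max(d,d^{q/2})/\sqrt T$ suggested by the earlier lower bounds.
- RampLin uses one randomized bit from each user. Both the upper and the lower bounds extend to local differential privacy.

The table gives the exponent $a$ in the rate $\sigma d^a/\sqrt T$. The previous upper bound was $a=1+q/2$.

| Range of $q$ | Polynomially many arms | Compact arm sets |
|---|---|---|
| $0\le q\le1$ | $\frac12+\frac q4$ | $1$ |
| $1<q\le2$ | $\frac12+\frac q4$ | between $\max(1,\frac58+\frac q4)$ and $\frac34+\frac q4$ |
| $2<q<3$ | $\frac q2$ | between $\max(\frac q2,\frac58+\frac q4)$ and $\frac34+\frac q4$ |
| $q\ge3$ | $\frac q2$ | $\frac q2$ |

## 2 Preliminaries

**Linear Bandits.** The learner knows a compact arm set $\mathcal X\subset\mathbb R^d$ and a horizon $T\ge2$. Arm $x$ has mean $f(x)=\langle\theta,x\rangle\in[0,1]$, where $\theta$ is unknown. Let $\mu=\max_x f(x)$. At round $t$, the learner plays $x_t$, and $m_t=\mathbb E f(x_t)$ is the ex-ante reward of user $t$. For $p\le1$, the $p$-mean regret is
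$$
R^p_T=\mu-\Big(\frac1T\sum_{t=1}^T m_t^p\Big)^{1/p}.
$$
We use the geometric mean when $p=0$. When $p\le0$ and some $m_t$ vanishes, the mean is zero. Throughout, $q=\max(-p,0)$.

**Remark 2.1.** Power means increase with $p$. Hence $R^p_T$ is at least the average regret $R^1_T$, and an upper bound at $p=0$ covers all $p\in[0,1]$.

**Sub-Gaussian Model.** The learner observes $Y_t=f(x_t)+\xi_t$. Given the past and $x_t$, the noise is centered and $\sigma$-sub-Gaussian, for a known $\sigma\ge1$.

**Local Differential Privacy (LDP).** The reward $Y_t$ lies in $[0,1]$ and has conditional mean $f(x_t)$. The learner sees only a sample from a distribution $Q_{Y_t}$. The channel $Q$ may depend on the past and on $x_t$, and must satisfy $Q_y\le e^\epsilon Q_{y'}$ for all $y,y'$. In this model, we assume $\epsilon\le1$ and write $\sigma=1/\epsilon$.

**Notation.** Put
$$
\ell=\lceil4\log(2dT)\rceil,\qquad \delta=Te^{-\ell}\le\frac1{16d^4T^3}.
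$$
The letters $c,C$ denote positive absolute constants, and $C_q$ may depend on $q$. Tildes hide constants and powers of $\ell$ that depend only on $q$. They never hide $\log N$.

## 3 A Primer on the Algorithm

We first describe two tools, and then the two phases that use them.

**Signs.** User $t$ clips her reward to $[-B,B]$ and reports a random sign whose mean is the clipped reward divided by $B$. We take $B=2/\epsilon$ under LDP and $B=1+\sigma\sqrt{2\ell}$ in the sub-Gaussian model. After rescaling by $B$, and up to a negligible clipping error, this gives the *sign model*: playing $x$ returns a fresh sign with mean $f(x)\in[0,1]$. We describe and analyze the algorithm in that model.

**Designs.** A *design* for a finite set $\mathcal X'\subset\mathbb R^d$ is a list $z_1,\dots,z_{2d}\in\mathcal X'$, with repetitions allowed, that maximizes the determinant of $V=\sum_i z_iz_i^\top$ on the span of $\mathcal X'$. By Lemma C.1, each $x\in\mathcal X'$ can be written as
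$$
x=\sum_i c_i(x)z_i,\qquad \sum_i c_i(x)^2\le1.
$$
A *sweep* plays each $z_i$ once. After $k$ sweeps with average signs $\bar\omega_i$, we use the estimate and confidence width
$$
\widehat f(x)=\sum_i c_i(x)\bar\omega_i,\qquad w_k=\sqrt{2\Lambda/k},\qquad \Lambda=\ell+\log(2N).
$$

We may assume that the finite set $\mathcal X$ spans $\mathbb R^d$, since our bounds increase with $d$. Choose coordinates in which its design has $V=I$. Then
$$
\|x\|\le1\ \ (x\in\mathcal X),\qquad \sum_i f(z_i)z_i=\theta,\qquad \sum_i f(z_i)^2=\|\theta\|^2\ge\mu^2. \tag{1}
$$

**Phase I (Exploration with Anchors).** We sweep the design until some estimate exceeds $9w_k$. Meanwhile, two subroutines, Probe and Select, look for moderately good arms, which we call *anchors*. A constant share of the rounds, placed at random, goes to the current anchors. Since all means are nonnegative, the other rounds cannot cancel this reward.

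**Phase II (Elimination).** Once the threshold is crossed, every plausible arm has mean at least $\mu/2$. In that range, $p$-mean regret is comparable to average regret, and phased elimination suffices.

## 4 RampLin: Finitely Many Arms

> **Algorithm 1: RampLin**
>
> **Input:** a set $\mathcal X$ of $N$ arms and a horizon $T$. Halt after round $T$.
>
> 1. Compute a design $z_1,\dots,z_{2d}$. Set both anchors to $z_1$.
>
> **Phase I.** For epochs $n=1,2,4,\dots$:
>
> 2. Play $n$ blocks of six rounds. In each block, play the following in uniformly random order: a uniform design arm; the first anchor; the second anchor; the next pull of Probe$(n)$; the next pull of Select$(n)$; and the next pull of $k=\lfloor n/(2d)\rfloor$ sweeps. A task with no pulls left plays $z_1$.
> 3. Replace the anchors by the outputs of Probe$(n)$ and Select$(n)$.
> 4. If $k\ge1$ and $\max_x\widehat f(x)\ge9w_k$, go to Phase II.
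>
> **Phase II.** Repeat:
>
> 5. Discard each surviving arm whose estimate is more than $2w_k$ below the largest one.
> 6. Double $k$. Make $k$ sweeps of a design for the survivors, and recompute $\widehat f$.

**Probe$(n)$** chooses $M$ uniformly from $\{1,2,4,\dots,n\}$ and draws $M$ design arms independently and uniformly. It plays each drawn arm $n/M$ times and returns the one with the largest average sign.

Select is defined in Section 5. For the results of this section, it may return any arm.

**Theorem 1 (Regret with finitely many arms).** *In both feedback models, for every $p\le1$ and every set of $N\ge2$ arms, RampLin satisfies*
$$
R^p_T=\widetilde O\Bigg(\sigma\sqrt{\frac{d^q+d^{1+q/2}\log N}{T}}\Bigg).
$$

**Theorem 2 (Matching lower bound).** *Let $d$ exceed an absolute constant, and let $d^2\le N\le\exp(d^{1/4})$. In both feedback models, for every $p\le1$, every $T\ge2$ and every learner, some instance with at most $N$ arms has*
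$$
R^p_T=\widetilde\Omega\Bigg(\min\Bigg\{1,\ \sigma\sqrt{\frac{d^q+d^{1+q/2}\log N}{T}}\Bigg\}\Bigg).
$$

**Remark 4.1 (Fairness cost).** With independent arms, fairness costs only logarithmic factors when $q\le1$. With $d^2$ arms in dimension $d$, it costs a power of $d$ for every $q>0$.

**Theorem 3 (Privacy guarantee).** *For rewards in $[0,1]$ and $B=2/\epsilon$, RampLin is $\epsilon$-locally differentially private.*

## 5 RampLin: Arbitrary Arm Sets

For a compact arm set, we run RampLin on a net with $\log N=O(d\ell)$. Phase I can now last about $d^2/\mu^2$ rounds, whereas the guarantee for Probe stops improving after $d/\mu^2$ rounds. Select uses the remaining time. It rests on the following lemma.

**Lemma 5.1 (Selection from a weak signal).** *Let $\mathcal X$ be a finite subset of the unit ball of $\mathbb R^d$, and let $b>0$. Let $\Theta$ be a compact set such that every $\vartheta\in\Theta$ satisfies*
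$$
\min_{x\in\mathcal X}\langle\vartheta,x\rangle\ge0,\qquad \max_{x\in\mathcal X}\langle\vartheta,x\rangle\ge b.
$$
*There is a randomized rule that maps $U\sim\mathcal N(\vartheta,I)$ to an arm $\widehat x\in\mathcal X$ with*
$$
\mathbb E\langle\vartheta,\widehat x\rangle\ge\frac b4\big(1-e^{-b^2/d}\big)\qquad\text{for every }\vartheta\in\Theta.
$$

**Select$(n)$** sets $k=\lfloor n/(2d\ell)\rfloor$ and $\alpha=1/\sqrt{8\ell}$. If $k=0$, it returns $z_1$. Otherwise it proceeds as follows.

1. For each $i\le2d$ and $j\le k$, play $z_i$ for $\ell$ rounds. Use Lemma C.3 to convert these signs into a variable $y_{ij}$ that is nearly $\mathcal N(\alpha f(z_i),1)$.
2. Form $U=k^{-1/2}\sum_{i,j}y_{ij}z_i$.
3. Draw $\nu$ uniformly from $\{2^{-1},\dots,2^{-\ell}\}$ and set $b=\alpha\sqrt k\,\nu$. Let $\Theta$ consist of the vectors that are nonnegative on $\mathcal X$ and have maximum in $[b,2b]$. Return the arm that Lemma 5.1 assigns to $U$.

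**Theorem 4 (Regret with arbitrary arm sets).** *In both feedback models, for every $p\le1$ and every compact arm set, RampLin satisfies*
$$
R^p_T=\widetilde O\Bigg(\sigma\sqrt{\frac{d^2+d^{3/2+q/2}+d^q}{T}}\Bigg).
$$
*Conversely, if $d$ exceeds an absolute constant, then for every learner some instance has*
$$
R^p_T=\widetilde\Omega\Bigg(\min\Bigg\{1,\ \sigma\sqrt{\frac{d^2+d^{5/4+q/2}+d^q}{T}}\Bigg\}\Bigg).
$$

**Remark 5.1 (Comparison of the bounds).** The two bounds match for $q\le1$ and $q\ge3$. In particular, harmonic-mean welfare ($p=-1$) has the same minimax rate as average welfare, up to logarithms. For $3/2<q<5/2$, the middle term of the lower bound dominates both of the others.

**Remark 5.2 (Computation).** Lemma 5.1 uses the minimax theorem, and we do not claim that Select is efficient. Theorem 1 does not depend on it.

## 6 Analysis and Proof Sketch

We work in the sign model. Let the *good event* $\mathcal E$ be that every estimate computed in Steps 4 and 6 is within its width $w_k$ of the true mean.

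**Lemma 6.1 (Good event).** *We have $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$:*

1. *Phase I lasts at most $\bar t=10^4d\Lambda/\mu^2$ rounds.*
2. *Every arm played in Phase II has mean at least $\mu/2$.*
3. *The sum of $\mu-f(x_t)$ over Phase II is at most $C\sqrt{d\Lambda T}$.*

The main step is a guarantee for each user. Define
$$
\rho(y)=\max\Big\{\frac1d,\ \ \min\Big(\frac{\sqrt y}d,\frac1{\sqrt d}\Big),\ \ \min\Big(\frac y{d^2},1\Big)\Big\}.
$$

**Lemma 6.2 (Ex-ante reward).** *If $\mu\ge1/T$, then for every $t\le T$,*
$$
m_t\ge\frac{\mu}{48d}\qquad\text{and}\qquad m_t\ge c\,\ell^{-3}\mu\,\rho(t\mu^2).
$$

The three terms of $\rho$ come from uniform sampling, Probe and Select. By (1), the design contains either many mediocre arms or a few good ones, and Probe balances these cases. Select reveals its observation gradually, adding noise in the directions of large posterior variance. This makes the expected value of a posterior sample increase at a controlled rate. Integrating $\rho^{-q}$ over Phase I gives the upper bounds.

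For the lower bounds, we show that the plateau of $\rho$ at $1/\sqrt d$ cannot be avoided.

**Lemma (Informal).** *If the arms are $N\le\exp(d^{1/4})$ random subsets of $[d]$, each of size about $\sqrt d$, and $N$ is large enough, then no learner obtains more than $\widetilde O(\mu/\sqrt d)$ during the first $\widetilde\Omega(\sigma^2d\log N/\mu^2)$ rounds.*

The learner does acquire information in this period. However, it cannot concentrate that information on enough individual coordinates to locate many elements of the best set.

## 7 Conclusion

We have determined the minimax $p$-mean regret of sub-Gaussian and locally private linear bandits, up to logarithms, in two settings: for every $p\le1$ with between $d^2$ and $\exp(d^{1/4})$ arms, and for $p\notin(-3,-1)$ with arbitrary arm sets. Two questions remain open. One is the gap of at most $d^{1/8}$ for arbitrary arm sets inside that interval. The other is whether Select has an efficient replacement.

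# Appendix

Appendix A discusses earlier work. Appendix B proves privacy and justifies the sign model. Appendices C and D prove the upper and lower bounds.

## A Related Work

**Welfare across rounds.** The two-phase design with a reward threshold originates in Barman et al. (2023). Sarkar et al. (2025a) calibrated the threshold to privacy noise, and Sarkar et al. (2025b) treated sub-Gaussian rewards. Krishna et al. (2025) introduced $p$-mean regret. Pairing exploration with anchor pulls is due to Sarkar et al. (2026b), whose argument we also follow for the $d^q$ lower bound. Ghosh (2026) studies a different, trajectory-wise version of Nash regret.

**Linear bandits.** Sawarni et al. (2023) first bounded Nash regret in this setting, by mixing an optimal design with a safe distribution. Sarkar et al. (2026a) obtained the optimal Nash regret and the $p$-mean bound that we improve. Our stopping test and Phase II are close to theirs. They assume $\|\theta\|,\|x\|\le1$. Our upper bounds do not need this assumption, and our hard instances satisfy it. The $d/\sqrt T$ lower bound goes back to Dani et al. (2008). For phased elimination, see Lattimore and Szepesvári (2020).

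**Techniques.** Lemma C.1 is the exchange argument for D-optimal designs; see Madan et al. (2019). Sampling subsets of several sizes, as Probe does, appears in Katz-Samuels and Jamieson (2020). Lemma C.3 follows the approach of Brennan et al. (2018) and Lou et al. (2024) to transforming noise distributions.

The proof of Lemma 5.1 uses the stochastic localization of Eldan (2013), in the Bayesian form described by El Alaoui and Montanari (2022). The polynomial vectors of Appendix D.2 are those of DeVore (2007). The last step of Appendix D.3 is a uniform version of soft covering (Wyner, 1975).

## B Privacy Analysis and the Sign Model

**Proof of Theorem 3.** A user with reward $Y\in[0,1]$ reports $\pm1$ with probability $(1\pm\epsilon Y/2)/2$. Changing $Y$ multiplies either probability by at most $1/(1-\epsilon/2)\le e^\epsilon$. The algorithm uses no other information about her reward. ∎

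Under LDP, the reported sign has conditional mean exactly $f(x_t)/B$. In the sub-Gaussian model, clipping changes the conditional mean of the reward by at most
$$
\int_{\sigma\sqrt{2\ell}}^\infty 2e^{-u^2/(2\sigma^2)}\,du\le2\sigma e^{-\ell}.
$$
Each sign is therefore within total variation $e^{-\ell}$ of a sign with mean $f(x_t)/B$. The whole run is within total variation $\delta$ of a run in the sign model.

It follows that clipping changes each $m_t$ by at most $\delta\mu$. If $\mu/B\ge1/T$, Lemma 6.2 shows that the relative change is at most $48d\delta\le1/T$, so the regret changes by at most $1/T$. If $\mu/B<1/T$, the regret is at most $B/T$. Since $B=\widetilde O(\sigma)$, it suffices to prove the upper bounds in the sign model with $\sigma=1$.

## C Missing Proofs: Upper Bounds

### C.1 Designs and the good event

**Lemma C.1.** *For a design of $\mathcal X'$ and $x\in\mathcal X'$, let $c_i(x)=z_i^\top V^{-1}x$. Then $x=\sum_i c_i(x)z_i$ and $\sum_i c_i(x)^2=x^\top V^{-1}x\le1$.*

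**Proof.** Both identities follow from the definition of $V$. Let $d'\le d$ be the dimension of the span, and write $\tau(x)=x^\top V^{-1}x$. Replacing $z_i$ by $x$ multiplies the determinant by
$$
(1-\tau(z_i))(1+\tau(x))+c_i(x)^2,
$$
which is at most $1$ by maximality. Sum over $i$ and use $\sum_i\tau(z_i)=d'$. This gives $(2d-d')(1+\tau(x))+\tau(x)\le2d$, so $\tau(x)\le d'/(2d-d'+1)\le1$. ∎

**Proof of Lemma 6.1.** By Hoeffding's inequality and Lemma C.1, one batch of estimates fails with probability at most $2Ne^{-kw_k^2/2}=e^{-\ell}$. There are at most $T$ batches, so $\Pr(\mathcal E)\ge1-\delta$. Now assume $\mathcal E$.

If $n\ge402d\Lambda/\mu^2$, then $w_k\le\mu/10$ and the test in Step 4 succeeds. The first such $n$ is below $804d\Lambda/\mu^2$. The epochs up to it take fewer than $12n$ rounds, which proves the first claim.

When the test succeeds, $\mu\ge8w_k$. Step 5 always retains a best arm, and retains only arms with gap at most $4w_k$. This proves the second claim.

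A stage of Phase II with $k$ sweeps has regret at most $2dk\cdot4w_{k/2}=16d\sqrt{\Lambda k}$. It begins only after $k/2$ sweeps have been completed, so $dk\le T$. Summing over the doubling values of $k$ proves the third claim. ∎

### C.2 Analysis of Probe

**Lemma C.2.** *For $n\le T$, the output $\widehat x$ of Probe$(n)$ satisfies*
$$
\mathbb E f(\widehat x)\ge c\,\ell^{-3}\mu\min\big(\mu\sqrt n/d,\ 1/\sqrt d\big).
$$

**Proof.** Order the design by decreasing mean. By (1) and $\sum_{i\le2d}1/i\le\ell$, some index $i$ satisfies $if(z_i)^2\ge\mu^2/\ell$. Put
$$
v=f(z_i),\qquad \gamma=\frac i{2d},\qquad u=\gamma v^2\ge\frac{\mu^2}{2d\ell}.
$$
Let $G_M$ be the expected mean of the output given $M$. Clearly $G_1\ge\gamma v$.

Suppose that $nv^2\ge32\ell$, and let $M$ be the largest power of two that is at most $nv^2/(32\ell)$. Given the drawn arms, all their averages are accurate to $v/4$ with probability at least $1-2Te^{-\ell}\ge1/2$. Some drawn arm has mean at least $v$ with probability at least $1-(1-\gamma)^M\ge\frac12\min(1,M\gamma)$. Hence
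$$
G_M\ge\frac v8\min\Big(1,\frac{nu}{64\ell}\Big). \tag{2}
$$
If $nv^2<32\ell$, then $nu/(32\ell)<\gamma$, and (2) holds with $M=1$.

The geometric mean of the two lower bounds gives
$$
\max_M G_M\ge c\min\big(\sqrt u,\ u\sqrt{n/\ell}\big).
$$
Each value of $M$ is chosen with probability at least $1/\ell$. Substituting the bound on $u$ completes the proof. ∎

### C.3 Proof of Lemma 5.1

Put $\lambda=b^2/d$. First suppose that $\Theta$ is finite and that $\vartheta$ is drawn from a known prior. Let $x_\vartheta$ be a best arm for $\vartheta$. For a distribution $\pi$ on $\Theta$, define
$$
\bar\vartheta=\mathbb E_\pi\vartheta,\qquad \bar x=\mathbb E_\pi x_\vartheta,\qquad v(\pi)=\langle\bar\vartheta,\bar x\rangle\ge0,
$$
$$
\Sigma=\mathbb E_\pi(\vartheta-\bar\vartheta)(\vartheta-\bar\vartheta)^\top,\qquad D=\mathbb E_\pi(x_\vartheta-\bar x)(\vartheta-\bar\vartheta)^\top.
$$
Then $\operatorname{tr}D\ge b-v(\pi)$. If $\pi$ is the posterior, drawing $\vartheta'\sim\pi$ and returning $x_{\vartheta'}$ has conditional expected value $v(\pi)$.

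*Revealing the observation gradually.* Let $h=1/K$ for an integer $K$. Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_K$, with average $\bar\zeta$. Given $\vartheta$, the vectors $U_i=\sqrt h\,U+\zeta_i-\bar\zeta$ are independent and $\mathcal N(\sqrt h\,\vartheta,I)$.

At step $i$, let $\pi$ be the posterior given $Z_1,\dots,Z_{i-1}$. With a fresh standard Gaussian vector $\zeta_i'$, set
$$
S=\lambda(\Sigma+\lambda I)^{-1},\qquad Z_i=S^{1/2}U_i+(I-S)^{1/2}\zeta_i'.
$$
Given $\vartheta$ and the earlier $Z$'s, the vector $Z_i$ is $\mathcal N(\sqrt h\,S^{1/2}\vartheta,I)$.

*Gain in one step.* Let $\pi'$ be the next posterior. Let
$$
L_\vartheta(z)=\exp\big(\sqrt h\,\langle S^{1/2}\vartheta,z\rangle-h\,\vartheta^\top S\vartheta/2\big).
$$
Posterior means are martingales, so the expected increase of $v$ is the expected inner product of the increments of $\bar\vartheta$ and $\bar x$. By Bayes' rule,
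$$
\mathbb E v(\pi')-v(\pi)=\mathbb E_{z\sim\mathcal N(0,I)}\frac{\big\langle\mathbb E_\pi[(\vartheta-\bar\vartheta)L_\vartheta(z)],\ \mathbb E_\pi[(x_\vartheta-\bar x)L_\vartheta(z)]\big\rangle}{\mathbb E_\pi L_\vartheta(z)}.
$$
For a constant $A$ depending only on $\Theta$,
$$
\big|L_\vartheta(z)-1-\sqrt h\,\langle S^{1/2}\vartheta,z\rangle\big|\le Ahe^{A\|z\|},\qquad \Big|\frac1{\mathbb E_\pi L_\vartheta(z)}-1\Big|\le A\sqrt h\,e^{A\|z\|}.
$$
To first order, the two vectors in the numerator are $\sqrt h\,\Sigma S^{1/2}z$ and $\sqrt h\,DS^{1/2}z$. Thus, uniformly in $\pi$,
$$
\mathbb E v(\pi')-v(\pi)=h\operatorname{tr}(S\Sigma D)+O(h^{3/2}).
$$

Our choice of $S$ gives $S\Sigma=\lambda(I-S)$. Every eigenvalue of $S\Sigma S$ has the form $\lambda^2a/(a+\lambda)^2\le\lambda/4$. Since $\mathbb E_\pi\|x_\vartheta-\bar x\|^2\le1$, Cauchy–Schwarz gives
$$
\operatorname{tr}(SD)=\mathbb E_\pi\langle S(\vartheta-\bar\vartheta),x_\vartheta-\bar x\rangle\le\sqrt{\operatorname{tr}(S\Sigma S)}\le b/2.
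$$
Therefore
$$
\mathbb E v(\pi')-v(\pi)\ge h\lambda\big(b/2-v(\pi)\big)-O(h^{3/2}).
$$
Iterate this for $K$ steps and let $K\to\infty$. For every prior, the supremum of the Bayes value over all rules is at least $(b/2)(1-e^{-\lambda})$.

*Removing the prior.* The payoff vectors of randomized rules form a bounded convex subset of $\mathbb R^\Theta$. By the minimax theorem, one rule has value at least $(b/3)(1-e^{-\lambda})$ at every $\vartheta\in\Theta$.

For compact $\Theta$, the value of every rule is Lipschitz in $\vartheta$, with constant at most $1+\max_\Theta\|\vartheta\|$. Apply the finite case to a sufficiently fine net of $\Theta$. ∎

### C.4 Analysis of Select

**Lemma C.3.** *Let $\omega_1,\dots,\omega_\ell$ be independent signs with unknown mean $g\in[0,1]$, and let $\alpha=1/\sqrt{8\ell}$. From these signs one can generate a variable within total variation $3e^{-\ell}$ of $\mathcal N(\alpha g,1)$.*

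**Proof.** Let $\varphi$ be the standard Gaussian density, and define the Hermite polynomials by $e^{ay-a^2/2}=\sum_j a^jH_j(y)/j!$. The function
$$
F_\omega(y)=\varphi(y)\sum_{j=0}^{\ell}\alpha^j\omega_1\cdots\omega_j\,\frac{H_j(y)}{j!}
$$
integrates to $1$. We sample from its normalized positive part.

Comparing coefficients gives $\sum_j\alpha^j|H_j(y)|/j!\le e^{\alpha|y|+\alpha^2/2}$. This is at most $2$ when $|y|\le1/(2\alpha)$, so $F_\omega\ge0$ on that interval. The negative part of $F_\omega$ therefore has mass at most
$$
\int_{|y|>1/(2\alpha)}\varphi(y)e^{\alpha|y|+\alpha^2/2}\,dy\le\exp\Big(\alpha^2-\tfrac12\big(\tfrac1{2\alpha}-\alpha\big)^2\Big)\le2e^{-\ell}.
$$
The sampling density is thus within $4e^{-\ell}$ of $F_\omega$ in $L^1$.

Finally, $\mathbb E[\omega_1\cdots\omega_j]=g^j$ and $\int\varphi|H_j|\le\sqrt{j!}$. So $\mathbb E F_\omega$ is within $\sum_{j>\ell}\alpha^j\le e^{-\ell}$ of the $\mathcal N(\alpha g,1)$ density in $L^1$. ∎

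**Lemma C.4.** *If $\mu\ge1/T$ and $2d\ell\le n\le T$, the output $\widehat x$ of Select$(n)$ satisfies*
$$
\mathbb E f(\widehat x)\ge c\,\ell^{-3}\mu\min(n\mu^2/d^2,1)-\delta\mu.
$$

**Proof.** There are at most $T/\ell$ variables $y_{ij}$. Replacing them by exact Gaussians costs at most $\delta$ in total variation. After this replacement, (1) gives $U\sim\mathcal N(\alpha\sqrt k\,\theta,I)$.

With probability at least $1/\ell$, we have $\nu\le\mu\le2\nu$. In that case $\alpha\sqrt k\,\theta\in\Theta$, and $\Theta$ is compact because $\mathcal X$ spans $\mathbb R^d$. Lemma 5.1 then gives an expected mean of at least
$$
\frac\nu4\big(1-e^{-\alpha^2k\nu^2/d}\big).
$$
Since $k\ge n/(4d\ell)$, we have $\alpha^2k\nu^2/d\ge n\mu^2/(128d^2\ell^2)$. The other values of $\nu$ contribute nonnegatively. ∎

### C.5 Proof of Lemma 6.2

Couple the algorithm with a copy that never leaves Phase I, and call the copy's arms $x_t'$. By Lemma 6.1, $f(x_t)\ge f(x_t')/2$ on $\mathcal E$. Hence
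$$
m_t\ge\tfrac12\mathbb E f(x_t')-\tfrac12\delta\mu.
$$

Round $t$ has each of the six roles with probability $1/6$, independently of the anchors. By (1), a uniform design arm has expected mean at least $\sum_i f(z_i)^2/(2d\mu)\ge\mu/(2d)$. Since $\delta\le1/(128d)$, this proves the first bound.

After the first epoch, the anchors at round $t$ were computed with a budget $n\ge t/24$. Apply Lemmas C.2 and C.4, and use $\rho(y/24)\ge\rho(y)/24$. The errors involving $\delta$ total at most $\delta\mu$, and the contribution of the uniform arm absorbs them.

Two cases remain. In the first epoch, $\rho(t\mu^2)\le6/d$. When $n<2d\ell$, the third term of $\rho(n\mu^2)$ is at most $2\ell/d$. The first bound covers both. ∎

### C.6 Proof of Theorem 1 and the upper bound of Theorem 4

We may assume $\mu\ge1/T$. Let
$$
A=\frac1T\sum_t(\mu/m_t)^q\log(\mu/m_t).
$$
For $q>0$, the inequality $u^q-1\le qu^q\log u$ shows that the welfare is at least $\mu(1+qA)^{-1/q}\ge\mu e^{-A}$. For $p=0$, the welfare equals $\mu e^{-A}$. Thus $R^p_T\le\mu A$.

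For $t>\bar t$, Lemma 6.1 gives $m_t\ge\mu/4$, so the summand is at most $4^{q+1}(\mu-m_t)/\mu$. These rounds contribute at most $C_q(\sqrt{d\Lambda/T}+\delta)$ to $\mu A$.

For $t\le\bar t$, use Lemma 6.2 and the monotonicity of $\rho$. These rounds contribute at most
$$
\frac{C_q\,\ell^{3q+1}J}{\mu T},\qquad\text{where } J=\int_0^{10^4d\Lambda}\rho(y)^{-q}\,dy.
$$
Also $R^p_T\le\mu$. Since $\min(\mu,a/\mu)\le\sqrt a$, we obtain
$$
R^p_T=\widetilde O\Big(\sqrt{(J+d\Lambda)/T}\Big). \tag{3}
$$

The first two terms of $\rho$ give
$$
\int_0^d\rho^{-q}\le d^q+\int_1^d(d/\sqrt y)^q\,dy\le C\ell\,(d^q+d^{1+q/2}).
$$
For $y\ge d$, we have $\rho(y)\ge1/\sqrt d$. So the rest of $J$ is at most $Cd^{1+q/2}\Lambda$, which proves Theorem 1.

Now let $\mathcal X$ be compact. On its span, consider the norm with unit ball $\operatorname{conv}(\mathcal X\cup-\mathcal X)$. A maximal $1/T$-separated subset of $\mathcal X$ has at most $(2T+1)^d$ points. The function $f$ is $\mu$-Lipschitz in this norm, so restricting to the subset costs at most $\mu/T$. We then have $\Lambda=O(d\ell)$.

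Using the third term of $\rho$,
$$
\int_d^{d^{3/2}}\rho^{-q}\le d^{3/2+q/2},\qquad \int_{d^{3/2}}^{d^2}\rho^{-q}\le\ell\,(d^{3/2+q/2}+d^2).
$$
Beyond $d^2$, we have $\rho=1$, and this range contributes $O(d^2\ell)$ to $J$. Substituting in (3) proves the upper bound of Theorem 4. ∎

## D Missing Proofs: Lower Bounds

Until Appendix D.4, the noise is $\mathcal N(0,\sigma^2)$. We write $P_0$ for the law of the interaction when $\theta=0$, and assume throughout that $d$ is large.

### D.1 From a slow start to regret

Call an arm set $\{a_1,\dots,a_N\}$ in the unit ball *$(y,r)$-hard* if the following conditions hold.

- All inner products $\langle a_i,a_j\rangle$ are nonnegative, and $\|a_i\|^2\ge3/4$.
- For every $\gamma\in(0,1]$ and every learner, the average of $m_t$ over the $N$ instances $\theta=\gamma a_i$ is at most $r\gamma$ whenever $t-1\le y\sigma^2/\gamma^2$.

**Lemma D.1.** *On a $(y,r)$-hard set with $r\le1/2$, every learner has an instance with*
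$$
R^p_T\ge\tfrac14\min\Big\{1,\ \sigma\sqrt{y(2r)^{-q}/T}\Big\}.
$$

**Proof.** Let $\gamma$ be the displayed minimum. The hardness condition then covers the first $\lceil T(2r)^q\rceil$ rounds.

If $q>0$, Jensen's inequality shows that the average over instances of $\frac1T\sum_t m_t^{-q}$ is at least $(2r)^q(r\gamma)^{-q}=(2/\gamma)^q$. So some instance has welfare at most $\gamma/2$. If $q=0$, the condition covers every round, and the arithmetic mean gives the same conclusion. Each instance has $\mu\ge3\gamma/4$. ∎

### D.2 Three explicit families

We write $P_i$ for the law of the interaction when $\theta=\gamma a_i$.

**Lemma D.2.** *The standard basis of $\mathbb R^d$ is $(1,4/d)$-hard.*

**Proof.** Let $u_t=\frac1d\sum_iP_i(x_t=a_i)$. Convexity, data processing and the chain rule give the following bound on the binary relative entropy:
$$
\operatorname{kl}(u_t,1/d)\le\frac{\gamma^2}{2\sigma^2}\sum_{j<t}u_j.
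$$
If $t-1\le\sigma^2/\gamma^2$ and all earlier $u_j$ are at most $4/d$, the right side is at most $2/d$. On the other hand, $\operatorname{kl}(4/d,1/d)\ge(4\log4-3)/d>2/d$. Hence $u_t\le4/d$ by induction. ∎

**Lemma D.3.** *Let $s\in[\sqrt d/2,\sqrt d]$ be prime. There is an $(s^2/9,\,4/s)$-hard set of $s^4\le d^2$ arms.*

**Proof.** For each polynomial of degree at most three over $\mathbb F_s$, take the indicator vector of its graph in $\mathbb F_s^2$, divided by $\sqrt s$. These are unit vectors, and distinct ones have inner product in $[0,3/s]$.

Let $y=s^2/9$ and $n=\lfloor\sigma^2/\gamma^2\rfloor$, and suppose $t-1\le y\sigma^2/\gamma^2$. Let $E_i$ be the event that $x_t=a_i$, or that $a_i$ is chosen more than $n$ times before round $t$. At most $1+y$ of these events can occur together.

Let $P_i'$ be the modification of $P_i$ in which the mean of $a_i$ becomes zero after its $n$th pull. The two laws agree until the next selection of $a_i$, so $P_i(E_i)=P_i'(E_i)$.

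Under $P_i'$, the squared means of the first $t-1$ observations sum to at most
$$
n\gamma^2+9(t-1)\gamma^2/s^2\le2\sigma^2
$$
along every path. The likelihood ratio of $P_i'$ to $P_0$ therefore has second moment at most $e^2$ under $P_0$. By Cauchy–Schwarz,
$$
\frac1{s^4}\sum_iP_i(x_t=a_i)\le\frac e{s^4}\sum_i\sqrt{P_0(E_i)}\le e\sqrt{\frac{1+y}{s^4}}\le\frac1s.
$$
Every arm other than $a_i$ has mean at most $3\gamma/s$, which proves the lemma. ∎

**Lemma D.4.** *Every learner has an instance with $R^1_T\ge\frac14\min\{1,\sigma(d-1)/\sqrt T\}$.*

**Proof.** Let $\gamma$ be the displayed minimum. For $v\in\{\pm1\}^{d-1}$, put $a_v=(1,v/\sqrt{d-1})/\sqrt2$. When $\theta=\gamma a_v$, the mean of $a_u$ is $\gamma$ times the fraction of coordinates on which $u$ and $v$ agree.

Flipping one coordinate of $v$ changes each mean by $\gamma/(d-1)$. The two laws have relative entropy at most $1/2$, and hence total variation at most $1/2$. So for uniform $v$, each coordinate of each played arm is wrong with probability at least $1/4$. ∎

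### D.3 A random family

**Lemma D.5.** *Let $s=\lfloor\sqrt d\rfloor$ and $L=\lceil30\log s\rceil$. If $L^2\le\log N\le\sqrt s$, there is a $(y,20L/s)$-hard set of $N$ arms with $y\ge cs^2\log N/L^2$.*

**Proof.** Set
$$
\kappa=\log N,\qquad W=\lfloor\kappa/200\rfloor,\qquad \eta=\frac1{10L^2},\qquad y=\frac{s^2W\eta}2.
$$
Let $\pi$ be the law of a subset of $[s^2]$ that contains each element independently with probability $1/s$.

**Step 1: Choosing the arms.** Draw $A_1,\dots,A_N$ independently from $\pi$. With positive probability, all of the following hold.

- **(P1)** Every $|A_i|$ lies in $[7s/8,9s/8]$.
- **(P2)** For any $W$ of the sets and any $H\subseteq[s^2]$, the sum of their intersection sizes with $H$ is at most $W\kappa+L|H|$.
- **(P3)** For any $W$ of the sets, at most $W^2+W\kappa+L$ elements lie in two or more of them.
- **(P4)** The empirical law of $A_1,\dots,A_N$ agrees with $\pi$, to within $Cs^2/\sqrt N$, on every event defined by three quadratic inequalities in the indicator vector.

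Property (P1) fails with probability at most $2Ne^{-cs}$. For (P2) and (P3), use the bound $\Pr(Z\ge z)\le e^{2\mathbb EZ-z}$ for binomial $Z$. The relevant means are at most $|H|$ and $W^2/2$. Union bounds give failure probabilities at most $\sum_{h\ge1}e^{h(2+2\log s-L)}$ and $e^{-L}$.

For a class of VC dimension $v$, the expected uniform deviation of an empirical law on $N$ points is at most $C\sqrt{v/N}$ (Vershynin, 2018, Theorem 8.3.23). Here $v=O(s^4)$, so (P4) holds with probability at least $0.9$.

Fix such sets, and let $a_i=\sqrt{8/(9s)}\,\mathbf 1_{A_i}$. The first condition of hardness follows from (P1).

For the second condition, it suffices to consider deterministic learners. Let $X_j$ be the set played at round $j$. If the hidden set is $S$, the observation divided by $\sigma$ is
$$
\beta|S\cap X_j|+\xi_j,\qquad \beta=\frac{8\gamma}{9s\sigma}\le\frac1s,\qquad \xi_j\sim\mathcal N(0,1).
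$$
Give each pull *weight* $\beta^2$. If $t-1\le y\sigma^2/\gamma^2$, the pulls before round $t$ have total weight at most $W\eta/2$.

In Steps 2–4, we draw $S$ from $\pi$, rather than from the list of arms. For each such $t$, we prove
$$
\Pr(|S\cap X_t|>22L)\le s^{-10}. \tag{4}
$$

**Step 2: Heavy arms and marked elements.** After each pull, update the following notions. They depend only on the arms played.

- An arm becomes *heavy* when its pulls reach total weight $\eta$.
- A pull is *light* if its arm was not heavy before that pull.
- The *load* of an element is the total weight of the light pulls that contain it.
- An element becomes *marked* when its load reaches $4\eta L$, or when it belongs to two heavy arms.
- When an arm becomes heavy, its *cell* is defined as the set of its elements that are still unmarked after this update.

After round $t-1$, perform one more update, in which $X_t$ is declared heavy if it is not already. There are at most $W$ heavy arms in all.

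Let $H$ be the set of elements with load at least $4\eta L$. Each arm has light weight at most $2\eta$, and the total weight is at most $2\eta W$. So (P2) gives
$$
4\eta L|H|\le2\eta(W\kappa+L|H|),
$$
and hence $|H|\le W\kappa/L$. Together with (P3), this shows that at most $s/8$ elements are ever marked.

For an element $i$, let $M_i$ be the running sum of $\beta\xi_j$ over the light pulls that contain $i$ and are made while $i$ is unmarked. This martingale has predictable variance at most $4\eta L+\beta^2\le1/(2L)$. Let $G_1$ be the event that $|M_i|\le1$ for all $i$ at all times. The Gaussian maximal inequality gives $\Pr(G_1^c)\le2s^2e^{-L}$.

We will compare the hidden set $S$ with nearby sets $S'$. The log-likelihood ratio of a transcript under $S$ and $S'$ is
$$
\sum_j\big(\Delta_j\xi_j+\Delta_j^2/2\big),\qquad \Delta_j=\beta\big(|S\cap X_j|-|S'\cap X_j|\big). \tag{5}
$$

**Step 3: Each cell contains few elements of $S$.** Fix $k\le W$, and stop the transcript when the $k$th cell is created. Let $Z$ count the elements of $S$ in this cell. If the cell is never created, take it to be empty.

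Every pull so far that contains an element $i$ of the cell was light. If $i\in S$, then on $G_1$ the log-ratio (5) for $S'=S\setminus\{i\}$ is at most $2$. Also $\pi(S)/\pi(S')=1/(s-1)$. Sum over pairs $(S,i)$ and integrate over stopped transcripts. This gives
$$
(j+1)\Pr(Z=j+1,\,G_1)\le\frac{e^2}{s-1}\cdot\frac{9s}8\Pr(Z=j)\le9\Pr(Z=j).
$$
For $j\ge17$, it follows that $\Pr(Z\ge j+1)\le\frac12\Pr(Z\ge j)+\Pr(G_1^c)$. Therefore
$$
\Pr(Z>2L)\le2^{-L}+2\Pr(G_1^c).
$$
Let $G$ be the event that $G_1$ holds and that every cell contains at most $2L$ elements of $S$. A union bound gives $\Pr(G^c)\le s^{-15}$.

**Step 4: Few marked elements belong to $S$.** List the marked elements $i_1,i_2,\dots$ in order of marking, breaking ties by index. Let $\mathcal F_k$ contain the transcript up to the marking of $i_k$, together with $S\cap\{i_1,\dots,i_{k-1}\}$. If there is no $k$th marked element, use the full transcript and treat $\{i_k\in S\}$ as the empty event. We claim that
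$$
\Pr(i_k\in S,\ G\mid\mathcal F_k)\le81L/s. \tag{6}
$$

Suppose first that all pulls containing $i_k$ have so far been light. Deleting $i_k$ from $S$, as in Step 3, bounds the left side by $e^2/(s-1)$.

Otherwise, the non-light pulls containing $i_k$ are all pulls of one heavy arm $A$, and $i_k$ lies in the cell of $A$. At least $3s/4$ elements of $A$ are still unmarked. They lie in this cell and in no other heavy arm. On $G$, at least $s/2$ of them are outside $S$.

For each such element $i'$, replace $i_k$ by $i'$ in $S$. This swap preserves the prior probability and the memberships already revealed. Every non-light pull so far contains both elements or neither, so (5) is at most $3$ on $G$. The new set has at most $2L$ elements in the cell, so it arises from at most $2L$ such swaps. Double counting bounds the left side of (6) by $e^3\cdot2L/(s/2)\le81L/s$. This proves (6).

By Doob's inequality, $\Pr(G^c\mid\mathcal F_k)\le1/s$ for all $k$, except with probability $s^{-14}$. In that case, the probabilities $u_k=\Pr(i_k\in S\mid\mathcal F_k)$ sum to at most $11L$.

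The running product of the terms $\exp(\mathbf 1\{i_k\in S\}-(e-1)u_k)$ is a supermartingale. Hence, except with further probability $e^{-L}$, at most $20L$ marked elements lie in $S$. Every element of $X_t$ is marked or lies in the cell of $X_t$. This proves (4).

**Step 5: Making the hidden set an arm.** Let $\mathcal L_S$ be the likelihood ratio of the first $t-1$ observations with respect to $P_0$. With $v_j=\beta|S\cap X_j|$,
$$
\log\mathcal L_S=\sum_{j<t}(v_j\xi_j+v_j^2/2).
$$
Rounds with $|S\cap X_j|\le22L$ contribute at most $(22L)^2W\eta/2=24.2W$ to $\sum_jv_j^2$. By (4), applied to each round, the other rounds contribute at most $Ws^{-8}$ in expectation. So $\sum_jv_j^2\le25W$ except with probability $2s^{-8}$.

The probability that this bound holds and $\sum_jv_j\xi_j>25W$ is at most $e^{-12.5W}$. Since $37.5W\le\kappa/4$, the event
$$
F=\{|S\cap X_t|\le22L,\ \ \mathcal L_S\le N^{1/4}\}
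$$
has probability at least $1-s^{-3}$ when $S\sim\pi$.

Under any prior on $S$, the probability of $F$ equals $\mathbb E_{P_0}\mathbb E_S[\mathcal L_S\mathbf 1_F]$. Fix a transcript. Then $\log\mathcal L_S$ is a quadratic function of $\mathbf 1_S$. So $S\mapsto\mathcal L_S\mathbf 1_F$ takes values in $[0,N^{1/4}]$, and each of its positive superlevel sets is defined by three quadratic inequalities.

By (P4), replacing $\pi$ with the uniform law on $A_1,\dots,A_N$ changes the probability of $F$ by at most $Cs^2N^{-1/4}\le s^{-3}$. The average of $m_t$ over these instances is therefore at most
$$
\frac{8\gamma}{9s}\cdot22L+2\gamma s^{-3}\le\frac{20L}s\,\gamma.\qquad∎
$$

### D.4 Proof of Theorem 2 and the lower bound of Theorem 4

**Gaussian noise.** Lemmas D.1 and D.2 give the term $d^q$.

For the term $d^{1+q/2}\log N$, combine Lemma D.1 with Lemma D.3 when $\log N<L^2$. Otherwise use Lemma D.5 with $\min(N,\lfloor e^{\sqrt s}\rfloor)$ arms. In both cases, only powers of $\log d$ are lost. This proves Theorem 2.

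Taking $N=\lfloor\exp(d^{1/4})\rfloor$ gives the term $d^{5/4+q/2}$ of Theorem 4. Lemma D.4 and Remark 2.1 give the term $d^2$.

**Local privacy.** We simulate an arbitrary $\epsilon$-LDP learner using Gaussian feedback with $\sigma=1/\epsilon$. As in Appendix B, convert each observation into a sign $\omega$ with mean $f(x_t)/B$, where $B=1+\sigma\sqrt{2\ell}$. The total variation error over the run is at most $\delta$.

When the learner chooses a channel $Q$, give it a sample from
$$
Q_0+\frac{\omega}{2\epsilon}(Q_1-Q_0).
$$
This is a probability measure, because $|Q_1-Q_0|\le(e^\epsilon-1)Q_0\le2\epsilon Q_0$. Averaged over $\omega$, it is the output law of the channel on a Bernoulli reward with mean $\lambda f(x_t)$, where
$$
\lambda=\frac1{2\epsilon B}\in\Big[\frac c{\sqrt\ell},\frac12\Big].
$$

Thus the arms chosen by the private learner on $\lambda\theta$ are within total variation $\delta$ of those chosen by a Gaussian learner on $\theta$. Its ex-ante rewards, divided by $\lambda$, obey the hardness bounds above with $r+\delta\le2r$ in place of $r$. In Lemma D.4, the constant $1/4$ becomes $1/4-\delta$. Each lower bound therefore holds under LDP, with a further loss of at most $C_q\sqrt\ell$. ∎
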